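\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\den}{\operatorname{den}}

\title{\sc On the size of the integer solutions of systems of linear equations with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=(B,X)$ be an $m\times(m+n)$ matrix, where $B$ is square and $1\le n=o(m)$. Its entries are independent copies of a fixed integer random variable of finite variance, which is either a fair sign or is not confined to one residue class modulo any prime. By Siegel's lemma, $Av=0$ has, with high probability, a nonzero integer solution of length at most $m^{(1+o(1))m/2n}$. We prove that this exponent is exact, for all successive minima of the lattice of solutions, if the entry law has infinite support or if $n/\log m\to\infty$. In the remaining cases we show that it is correct up to a factor which is bounded in probability. As an application, for entry laws of infinite support, we show that blocks of $B^{-1}X$ of fixed size have the Diophantine exponent of a typical real matrix, essentially up to the size of the exact solutions.
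\end{abstract}

\noindent AMS {\em subject classifications}: 60B20, 15B36, 11H06, 11J25

\section{Introduction}

The subject of this paper is the size of the integer solutions of a random system of linear equations, and the extent to which that size is independent of the law of the coefficients.

A single equation shows what to expect. Take
\begin{equation}\label{toy}
a_1v_1+a_2v_2+a_3v_3=0,
\end{equation}
with $a_1,a_2,a_3$ independent and uniform on the integers in $[-H,H]$. The pigeonhole principle gives a nonzero solution of length $O(\sqrt H)$. Conversely, a given primitive vector $v$ with $|v|\le H$ solves (\ref{toy}) with probability $O(1/(H|v|))$. Summing over $v$, a nonzero solution shorter than $\epsilon\sqrt H$ exists with probability $O(\epsilon^2)$. The pigeonhole bound is therefore the true size.

Now keep the law of the coefficients fixed, and let the number $m$ of equations grow. Write the coefficient matrix as $A=(B,X)$, where $B$ is $m\times m$ and $X$ is $m\times n$, and put $Z=B^{-1}X$. Integer solutions of $Av=0$ correspond to the vectors $u\in\Z^n$ for which $Zu$ is integral. These are the relations among the columns of $X$ in the finite group
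\begin{equation}\label{group}
\Gamma=\Z^m/B\Z^m ,
\end{equation}
whose order is about $m^{m/2}$. The pigeonhole principle now gives a solution of length about $m^{m/2n}$.

The converse is no longer a matter of summing probabilities. A column has entropy $O(m)$, so its class in $\Gamma$ is very far from uniform. For a matrix of signs, for example, a given relation has conditional probability either $0$ or at least $2^{-mn}$. For fixed $n$ neither value is anywhere near $1/|\Gamma|$.

We will show that the exponent $m/2n$ is nevertheless universal. For the entry laws described in the abstract and $n=o(m)$, it governs all successive minima as soon as the law has infinite support or $n/\log m\to\infty$. For finite support and smaller $n$, we obtain it up to a factor which is bounded in probability. The question was suggested by Feinberg's paper \cite{F}. That paper shows that $Z$ has one and the same density in all spherically symmetric ensembles, and applies this to systems of $m$ equations in $m+n$ variables. For integer ensembles $Z$ is a rational matrix, and one may ask whether its arithmetic is universal as well.

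\section{The size of the integer solutions for a small excess of variables}

Throughout, the entries of $A=(B,X)$ are independent copies of an integer random variable $\xi$, which does not depend on $m$ and satisfies
\begin{quote}
{\bf (H)} $\E\xi^2<\infty$, and either $\xi$ is not confined to one residue class modulo any prime, or $\xi$ is uniform on $\{-1,1\}$.
\end{quote}
The excess $n\ge1$ may depend on $m$. Limits are taken as $m\to\infty$, and w.h.p.\ means with probability tending to one. We write $|v|$ for the Euclidean norm, and $\|\theta\|$ for the distance, in the maximum norm, from $\theta$ to the nearest integer point.

Let $\Lambda=\ker A\cap\Z^{m+n}$. Its successive minimum $\lambda_i$ is the least radius of a ball about $0$ which contains $i$ linearly independent vectors of $\Lambda$. Put
\begin{equation}
\Delta=\tfrac12\,m\log m,\qquad \kappa=\Delta/n,
\end{equation}
so that $e^\kappa=m^{m/2n}$. This section is devoted to the following result.

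\begin{theorem}\label{small}
Assume {\rm (H)}, and let $1\le n\le m^{1/4}$.
\begin{enumerate}
\item[(i)] If $\xi$ takes infinitely many values, then
\begin{equation}\label{main}
\max_{1\le i\le n}\Big|\frac{\log\lambda_i}{\kappa}-1\Big|\longrightarrow0\qquad\text{in probability.}
\end{equation}
\item[(ii)] If $\xi$ takes at least $q$ values and $0<t<1$, then the left side of {\rm (\ref{main})} exceeds $t$ with probability at most $C_0/(tq)+o(1)$, where $C_0$ is an absolute constant.
\item[(iii)] For every $\epsilon>0$ there is $C=C(\xi,\epsilon)$ such that, for large $m$,
\[
\PP\big(\kappa/C\le\log\lambda_1\le\log\lambda_n\le C\kappa\big)\ge1-\epsilon .
\]
\end{enumerate}
\end{theorem}

Part (i) covers, for example, the Poisson, geometric and discrete Gaussian laws. Part (iii) covers matrices of signs and matrices of zeros and ones.

\begin{remark}
The upper bound on $\lambda_1$ is Siegel's lemma; see Bombieri and Vaaler \cite{BV}, and Beck \cite{Be} for its sharpness in the worst case. For $n=1$ the theorem follows from the work of Nguyen and Wood \cite{NW} on cokernels, as in Lemma \ref{facts} below. For $n\ge2$ that argument determines only the product of the minima.

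The closest earlier lower bound known to us comes from the estimate of Rudelson and Vershynin \cite{RV} for the least common denominator of a random subspace. For centered subgaussian entries it gives $\lambda_1\ge e^{cm/n}$, which lacks the factor $\log m$ in the exponent. Upper bounds on the last minimum were obtained in \cite{AR,KNSW} for discrete Gaussian matrices with many more columns than rows. In fixed dimension, Schmidt \cite{S} proved that the shapes of primitive sublattices of large determinant are equidistributed.
\end{remark}

\begin{remark}
The proof of (i) and (ii) moves $A$ along a line which contains $q$ typical integer matrices. An unbalanced kernel has both a short vector and a short dual vector. At different points of the line these are nearly orthogonal modulo $1$, like the left and right eigenvectors of a matrix pencil, and this limits the number of unbalanced points. The idea was suggested by the theory of jumping lines of vector bundles \cite{GM}, but no result of that theory is used.
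\end{remark}

The proof needs some preparation. We first collect the consequences of published results. Let $\Omega$ be the event that all entries of $A$ are at most $m^2$ in absolute value and that the least singular value $s_{\min}(B)$ is at least $1/m$. Let $g$ be the greatest common divisor of the $m\times m$ minors of the first $m+1$ columns of $A$.

\begin{lemma}\label{facts}
Let $n=o(m)$.
\begin{enumerate}
\item[(a)] The event $\Omega$ holds w.h.p.
\item[(b)] In probability, $\log|\det B|/\Delta\to1$, $\ \log g/\Delta\to0$ and $\log(\lambda_1\cdots\lambda_n)/\Delta\to1$.
\item[(c)] If an event $\cD\subset\{\lambda_1\le K\}$ is invariant under permutations of the columns, then
\[
\PP(\cD)\le2\,\PP\big(\cD\cap\Omega,\ \text{some }v\in\Lambda\text{ has }|v|\le K\text{ and }v_{m+n}>0\big)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Livshyts, Tikhomirov and Vershynin \cite{LTV} proved a bound which, for i.i.d.\ nonconstant entries of finite variance and arbitrary mean, reads
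\begin{equation}\label{ltv}
\PP\big(s_{\min}(B)\le\epsilon/\sqrt m\big)\le C\epsilon+2e^{-cm},\qquad\epsilon\ge0 .
\end{equation}
Together with Chebyshev's inequality for the entries, this gives (a).

The quarter-circle law \cite[Theorem 3.6]{BS} applies to $B-\E B$, and $\E B$ has rank at most one. So for each $\epsilon>0$, w.h.p.\ all but $\epsilon m$ singular values of $B$ exceed $c_\epsilon\sqrt m$. On $\Omega$ the others are at least $1/m$. On the other hand, w.h.p.
\[
(\det B)^2\le\det AA^T\le(\operatorname{tr}AA^T/m)^m\le(Cm)^m .
\]
Hence $\log|\det B|$ and $\frac12\log\det AA^T$ are both $(1+o(1))\Delta$ in probability.

Consider an $m\times(m+1)$ matrix with i.i.d.\ integer entries, bounded by a power of $m$, for which every residue class modulo every prime has probability at most $1-\alpha$, with $\alpha>0$ fixed. Nguyen and Wood \cite{NW} proved that its cokernel converges in law to a finite random group. Under the first alternative of (H) this applies after truncation at $m^2$. Thus $g$, the order of the cokernel, is bounded in probability. For signs, change the signs of rows and columns to make the first row and column positive, and subtract the first row from the others. This gives $g=2^{m-1}g'$, where $g'$ belongs to an $(m-1)\times m$ matrix of fair bits.

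The determinant of $\Lambda$ is $\sqrt{\det AA^T}$ divided by the gcd of all maximal minors of $A$ (see \cite{BV}), and that gcd divides $g$. Minkowski's second theorem, $\det\Lambda\le\lambda_1\cdots\lambda_n\le n^{n/2}\det\Lambda$, completes (b).

For (c), suppose that some nonzero $v\in\ker A$ vanishes on at least half of the coordinates. Delete $n$ columns at random. With probability at least $3^{-n}$ all of them correspond to zeros of $v$, and then the remaining square matrix is singular. By (\ref{ltv}), such a $v$ exists with probability at most $2\cdot3^ne^{-cm}=o(1)$. Outside this event, a shortest vector of $\Lambda$ is nonzero on more than half of the coordinates. Since the columns are exchangeable, (c) follows.
\end{proof}

We next introduce a measure of how close a vector is to being rational. For $\eta>0$ and a real number or vector $\theta$, define the {\em height}
\begin{equation}\label{height}
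h_\eta(\theta)=\min_{c\in\Z,\ c\ge1}\ \max\big(c,\ \|c\theta\|/\eta\big).
\end{equation}
Directly from the definition, $h_\eta\le\max(1,1/\eta)$, and for integers $c\ne0$,
\begin{equation}\label{rules}
h_\eta(\theta\pm\theta')\le2h_\eta(\theta)h_\eta(\theta'),\qquad
h_\eta(\theta)/|c|\le h_\eta(c\theta)\le|c|\,h_\eta(\theta).
\end{equation}
We write $\psi_T$ for the restriction of a vector $\psi$ to an index set $T$. A large last minimum produces a vector of large height, and that height cannot be due to a few coordinates.

\begin{lemma}\label{dual}
Let $A\in\Omega$ and $m\ge2$.
\begin{enumerate}
\item[(a)] There is $\chi\in\R^m$ such that $\|\chi\cdot Av\|\le n|v|/\lambda_n$ for all $v\in\Z^{m+n}$, and
\[
h_\eta(w\chi)\ge\frac1{2m^3\eta}\qquad\text{for all integers $w\ge1$ and all }\eta\ge wn/\lambda_n .
\]
\item[(b)] If $\psi\in\R^m$ and $\|B^T\psi\|\le\eta$, then $h_\eta(\psi)\le m^{3|T|+4}\,h_\eta(\psi_{T^c})$ for every index set $T$.
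\end{enumerate}
\end{lemma}

\begin{proof}
(a) The dual lattice of $\Lambda$ is the orthogonal projection of $\Z^{m+n}$ onto $\ker A$. By the transference theorem \cite{Ba}, it contains a vector $\nu\neq0$ with $|\nu|\le n/\lambda_n$. Thus $y=A^T\chi+\nu$ for some $y\in\Z^{m+n}$ and $\chi\in\R^m$, and the first assertion follows.

Let $H=h_\eta(w\chi)$. Write $cw\chi=k+f$ with $1\le c\le H$, $k\in\Z^m$ and $|f|_\infty\le\eta H$. The integer vector
\[
cwy-A^Tk=A^Tf+cw\nu
\]
is nonzero, because its projection onto $\ker A$ is $cw\nu$. Its maximum norm is at most $(m^3+1)\eta H$, which is therefore at least $1$.

(b) Let $H=h_\eta(\psi_{T^c})$ be attained by the multiplier $c$. For every $j$,
\[
\Big\|\sum_{i\in T}c\psi_iB_{ij}\Big\|\le(1+m^3)\eta H .
\]
The rows indexed by $T$ have a nonzero maximal minor $d$, with $|d|\le m^{3|T|}$. Cramer's rule gives $\|dc\psi_T\|\le m^{3|T|}(1+m^3)\eta H$. Now use the multiplier $|d|c$ for $\psi$.
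\end{proof}

Our tool for bounding heights from above is an inverse theorem of Littlewood--Offord type. If a random sum has small height with fixed positive probability, then nearly all its coefficients have a small {\em common} denominator.

\begin{lemma}\label{inverse}
Let $\zeta_1,\zeta_2,\dots$ be independent copies of a nonconstant integrable integer random variable $\zeta$, and let $0<\epsilon<1$. There is a positive integer $L=L(\zeta,\epsilon)$ with the following property. If $\eta>0$, $s\ge1$, $Q\ge2s$, $\theta_0\in\R$, $\theta\in\R^s$ and
\begin{equation}\label{event}
\PP\Big(h_\eta\Big(\theta_0+\sum_{i=1}^s\zeta_i\theta_i\Big)\le Q\Big)\ge\epsilon,
\end{equation}
then $h_\eta(\theta_{T^c})\le Q^L$ for some set $T$ with $|T|\le L$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\zeta$ and $\epsilon$, and $L$ is chosen last. By an affine change of $\zeta$ and (\ref{rules}), we may assume that $\zeta$ has a finite set $F$ of values whose differences have gcd $1$. Let $\beta>0$ be the least probability of a value in $F$. We may also assume $\eta\le Q^{-L}$, as otherwise the conclusion is trivial.

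{\em Step 1: individual coefficients.} By the Kolmogorov--Rogozin inequality \cite{R}, all atoms of $\sum_{i\le k}a_i\zeta_i$ are $O(k^{-1/2})$, uniformly over nonzero real $a_1,\dots,a_k$. Fix $k$ so that these atoms are smaller than $\epsilon/2$. Then fix $M$ with $\PP(\max_{i\le k}|\zeta_i|>M)\le\epsilon/2$.

Take any $k$ indices. Fix the other variables so that the event in (\ref{event}) has conditional probability at least $\epsilon$. The event then holds on a set $\mathcal A\subset[-M,M]^k\cap\Z^k$ of probability at least $\epsilon/2$. The linear span of $\mathcal A-\mathcal A$ contains a coordinate vector. Indeed, otherwise its orthogonal complement would contain a vector with no zero coordinate, contrary to the choice of $k$.

By Cramer's rule, a bounded nonzero multiple of that coordinate vector is a combination, with bounded integer coefficients, of at most $k$ elements of $\mathcal A-\mathcal A$. The scalar product of each such element with $\theta$ has height at most $2Q^2$. By (\ref{rules}), one of our $k$ indices therefore satisfies
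\[
h_\eta(\theta_i)\le Q_1:=Q^{L_1},
\]
where $L_1\ge1$ is a constant. So the set $T$ of indices which violate this bound has fewer than $k$ elements.

{\em Step 2: a common denominator.} Number the indices outside $T$ first. For each of them choose a rational $\rho_i$ with denominator $\den\rho_i\le Q_1$ and $|\theta_i-\rho_i|\le\eta Q_1$. Let $N_j$ be the least common denominator of $\rho_1,\dots,\rho_j$, with $N_0=1$. Fix $k'>8/(\beta^2\epsilon)$. If all $N_j\le Q_1^{k'}$, then $h_\eta(\theta_{T^c})\le Q_1^{k'+1}$ and we are done. Otherwise there is $J$ with
\[
Q_1^{k'}<N_J\le Q_1^{k'+1},
\]
and we derive a contradiction.

Let $M'=2\E|\zeta|/\epsilon$. Call an outcome admissible if the event in (\ref{event}) holds and $\sum_i|\zeta_i|\le M's$. Fix the variables with index above $J$ so that the admissible outcomes have conditional probability at least $\epsilon/2$. Fix one such outcome $\zeta'$, and put
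\[
R=\sum_{j\le J}(\zeta_j-\zeta'_j)\rho_j .
\]
For each admissible outcome there is $1\le c\le2Q^2$ with $\|cR\|\le2Q^2\eta\,(1+M'QQ_1)$. For large $L$ this is less than $1/N_J$, so $cR$ is an integer. Hence
\begin{equation}\label{smallden}
\PP(\den R\le2Q^2)\ge\epsilon/2 .
\end{equation}

Put $n_j=N_j/N_{j-1}\le Q_1$ and
\[
f_j=\frac{\den(N_{j-1}R)}{\den(N_jR)}=\gcd\big(\den(N_{j-1}R),\,n_j\big),
\]
so that $\den R=f_1\cdots f_J$. The factor $f_j$ depends only on $\zeta_j,\dots,\zeta_J$. Fix $\zeta_{j+1},\dots,\zeta_J$, and let $\zeta_j$ run through $F$. The resulting values of $N_{j-1}R$ generate a subgroup of $\Q/\Z$ which contains $N_{j-1}\rho_j$, an element of order $n_j$. Thus the product of the resulting values of $f_j$ is at least $n_j$.

It follows that, given $\zeta_{j+1},\dots,\zeta_J$, the variable $\log f_j$ has mean at least $\beta\log n_j$ and variance at most $\log Q_1\log n_j$. Reveal the variables in decreasing order of $j$, and apply Chebyshev's inequality to the martingale formed by the centered terms. This gives
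\[
\PP\big(\den R\le N_J^{\beta/2}\big)\le\frac{4\log Q_1}{\beta^2\log N_J}<\frac\epsilon2 .
\]
Since $N_J^{\beta/2}>Q^4\ge2Q^2$, this contradicts (\ref{smallden}).
\end{proof}

One way to verify (\ref{event}) is to express a multiple of a fresh column through known vectors. Given $1\le W\le K$, call $x\in\Z^m$ {\em reachable} from a list of vectors if, for some integer $1\le w\le W$, the vector $wx$ is an integer combination of the list with coefficients at most $K$ in absolute value. Call a member of a list {\em new} if it is not reachable from its predecessors.

\begin{lemma}\label{reach}
Consider a list of at most $2m$ vectors of $\Z^m$, made of some deterministic vectors followed by the first $m'\ge m$ columns of $A$. Let $\ell\le m'$ and $\ell\to\infty$. Suppose that w.h.p.\ at most $\ell/10$ of the last $\ell$ members are new. Then w.h.p., for all $\eta>0$ and all $\psi\in\R^m$ satisfying $\|\psi\cdot a\|\le\eta W/K$ for every member $a$,
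\[
h_\eta(\psi)\le(mW)^{C_1}.
\]
Here $C_1\ge1$ depends only on $\xi$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the conditional probability, given the first $j$ members, that an independent random column is not reachable from them. This sequence is nonincreasing. The number of new vectors among the last $\ell$ differs from the sum of the corresponding $\pi_{j-1}$ by a martingale of variance at most $\ell$. If the final $\pi_j$ exceeds $1/2$, that sum exceeds $\ell/2$. So w.h.p.\ an independent column $x$ is reachable from the whole list with conditional probability at least $1/2$.

Every reachable $x$ satisfies $h_\eta(\psi\cdot x)\le2mW$. Apply Lemma \ref{inverse} with $\zeta=\xi$, $\epsilon=1/2$ and $Q=2mW$, and then Lemma \ref{dual}(b).
\end{proof}

\begin{lemma}\label{few}
Let $\ell=\lfloor m^{1/3}\rfloor$, and let $S$ be a set of $\ell$ row indices chosen independently of $B$. Then w.h.p., for all $\eta>0$ and $\psi\in\R^m$,
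\begin{equation}\label{determine}
\|B^T\psi\|\le\eta\ \text{ and }\ \|\psi_S\|\le\eta\quad\Longrightarrow\quad h_\eta(\psi)\le\exp\big(C_2m^{2/3}\log m\big),
\end{equation}
where $C_2$ depends only on $\xi$.
\end{lemma}

\begin{proof}
By symmetry we may fix $S$. List the coordinate vectors $e_i$, $i\in S$, followed by the columns of $B$. Take $W=K=\lceil m^{40m/\ell}\rceil$, and suppose that $N$ members are new. Their combinations with coefficients in $\{0,\dots,K\}$ are distinct, as one sees from the last coefficient in which two combinations differ. On $\Omega$ these combinations lie in a box with at most $(m^4K)^m$ integer points. Therefore $N\le m+\ell/10$.

By (\ref{ltv}), applied to a block of size $m-\ell$, the first $m$ members are w.h.p.\ linearly independent, and hence new. So w.h.p.\ at most $\ell/10$ of the last $\ell$ are new, and Lemma \ref{reach} applies.
\end{proof}

We come to the main step, stated in a form which will also serve in Section 4. The data $K,\eta,\cE,w,\chi$ may depend on $m$.

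\begin{proposition}\label{core}
Let $n\le m^{1/4}$, $2m\le K\le e^{2\kappa}$ and $\eta>0$. Let $\cE\subset\Omega$ be a set of integer matrices. To each $A\in\cE$ assign an integer $1\le w\le K$ and a vector $\chi\in\R^m$ with $\|wB^T\chi\|\le\eta$. Assume that
\begin{equation}\label{biorth}
\big\|w(A')\,\chi(A)\cdot(x-x')\big\|\le\eta
\end{equation}
whenever $A,A'\in\cE$ agree outside their last columns $x,x'$.
\begin{enumerate}
\item[(a)] For $0<\epsilon<1$ there is $L'=L'(\xi,\epsilon)$ such that $\PP\big(\cE,\ h_\eta(w\chi)>K^{L'}\big)\le\epsilon$.
\item[(b)] If $\xi$ takes at least $q$ values and $0<t<1$, then, with an absolute constant $C_3$,
\[
\PP\big(\cE,\ h_\eta(w\chi)>e^{t\kappa}\big)\le\frac{C_3}{tq}+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Condition on all columns but the last. The part of $\cE$ on which the conditional probability of $\cE$ is below $\epsilon$ has probability at most $\epsilon$. For any other $A\in\cE$, (\ref{biorth}) shows that an independent column $x'$ satisfies $h_\eta(\chi\cdot x-\chi\cdot x')\le K$ with probability at least $\epsilon$. Let $L=L(\xi,\epsilon)$. Lemma \ref{inverse} and (\ref{rules}) give $h_\eta(w\chi_{T^c})\le K^{L+1}$ with $|T|\le L$. By Lemma \ref{dual}(b), $h_\eta(w\chi)\le K^{4L+5}$.

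(b) Now let $L$ be the constant of Lemma \ref{inverse} for fair bits and $\epsilon=1/2$. Put
\[
Q=e^{t\kappa/(2L)},\qquad k=\lceil8L/t\rceil+1\le10L/t .
\]
Fix distinct values $z_1,\dots,z_q$ of $\xi$. For a set $S$ of row indices, let $A^{j,S}$ be obtained from $A$ by setting the entries of the last column in the rows $S$ equal to $z_j$. Let $1_S$ be the indicator vector of $S$. Call a pair $(A,S)$ {\em active} if $A\in\cE$ and $h_\eta(w\chi\cdot1_S)>Q$.

{\em Step 1: a line contains few active points.} We claim that, for large $m$ and all $A$ and $S$, fewer than $k$ of the pairs $(A^{j,S},S)$ are active. Suppose that $k$ of them are, and denote their data by $w_j,\chi_j$. The pigeonhole principle gives a nontrivial integer relation
\[
\sum_jc_jw_j=0,\qquad |c_j|\le(kK)^{1/(k-1)}\le2\sqrt Q .
\]
Let $Y=\prod_{a<b}|z_a-z_b|$, and choose $i$ with $c_i\ne0$. The last columns of $A^{i,S}$ and $A^{j,S}$ differ by $(z_i-z_j)1_S$. So (\ref{biorth}) gives $\|Yw_j\chi_i\cdot1_S\|\le Y\eta$ for $j\ne i$. Using the relation, we obtain
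\[
\|Yc_iw_i\chi_i\cdot1_S\|\le2kY\sqrt Q\,\eta .
\]
Thus $h_\eta(w_i\chi_i\cdot1_S)\le2kY\sqrt Q\le Q$, a contradiction.

{\em Step 2: each point of a random line is typical.} Put $\ell=\lfloor m^{1/3}\rfloor$ and $s=(L+1)\ell$. Choose $S$ independently of $A$, with size distributed as $\mathrm{Bin}(s,1/2)$, and uniformly given its size. Fix $j$. Let $p=\PP(\xi=z_j)$, and let $I$ be the set of rows in which the last column of $A$ equals $z_j$.

W.h.p.\ $|I|\ge s$. In that case choose a uniform ordered sample $S_0$ of $s$ distinct elements of $I$, and keep each element independently with probability $1/2$ to form $S'$. Otherwise let $S'$ be empty. At a pair with $|I|\ge s$ and $|S'|=b$, the ratio of the law of $(A^{j,S},S)$ to the law of $(A,S')$ is
\[
\frac{\binom{|I|}{b}}{p^b\binom mb}=\prod_{a=0}^{b-1}\frac{|I|-a}{p(m-a)} .
\]
This tends to $1$ in probability under the second law, since $|I|-pm$ is of order $\sqrt m$ and $b\le s=o(\sqrt m)$. Hence the two laws are at total variation distance $o(1)$.

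{\em Step 3: large height forces activity.} Split $S_0$ into $L+1$ consecutive groups of size $\ell$. They are independent of $B$, so w.h.p.\ (\ref{determine}) holds for each of them. Fix such $A$ and $S_0$, and suppose that $A\in\cE$ and $h_\eta(w\chi)>e^{t\kappa}$. We claim that $(A,S')$ is active with conditional probability at least $1/2$.

If not, apply Lemma \ref{inverse} to the coefficients $w\chi_i$, $i\in S_0$. Its exceptional set misses one of the groups. So there is $1\le c\le Q^L$ such that $\|cw\chi_i\|\le\eta Q^L$ on that whole group. Apply (\ref{determine}) to $\psi=cw\chi$, with $\eta Q^L$ in place of $\eta$. Since $\kappa\ge\frac12m^{3/4}\log m$, we get, for large $m$,
\[
h_\eta(w\chi)\le Q^L\exp\big(C_2m^{2/3}\log m\big)<e^{t\kappa}.
\]
This contradiction proves the claim.

Let $P$ be the probability in (b). By Steps 2 and 3, each of the $q$ pairs $(A^{j,S},S)$ is active with probability at least $P/2-o(1)$. By Step 1 these probabilities sum to at most $k$. Hence $P\le20L/(tq)+o(1)$.
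\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Let $2m\le K\le e^{2\kappa}$ and $M>K$. Put
\[
\cD(K,M)=\{\lambda_1\le K,\ \lambda_n\ge M\},\qquad\eta=nK/M .
\]
Let $\cE$ be the part of $\cD(K,M)\cap\Omega$ on which some $v\in\Lambda$ has $|v|\le K$ and $v_{m+n}>0$. By Lemma \ref{facts}(c), $\PP(\cD(K,M))\le2\PP(\cE)+o(1)$.

For each $A\in\cE$ fix such a $v$, put $w=v_{m+n}$, and take $\chi$ from Lemma \ref{dual}(a). Then $\|wB^T\chi\|\le\eta$. If $A'\in\cE$ agrees with $A$ outside the last column, its vector $v'$ satisfies
\[
Av'=(A-A')v'=w(A')(x-x'),
\]
so (\ref{biorth}) holds. Thus Proposition \ref{core} applies. On the other hand, Lemma \ref{dual}(a) gives
\begin{equation}\label{lower}
h_\eta(w\chi)\ge\frac{M}{2m^3nK}\qquad\text{everywhere on }\cE .
\end{equation}

By Lemma \ref{facts}(b), for each $\delta>0$ we have w.h.p.\ $\lambda_1\le e^{(1+\delta)\kappa}$ and $\lambda_n\ge e^{(1-\delta)\kappa}$. So, up to probability $o(1)$, the event in (ii) is contained in
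\[
\cD\big(e^{(1-t)\kappa},e^{(1-t/2)\kappa}\big)\ \cup\ \cD\big(e^{(1+t/2)\kappa},e^{(1+t)\kappa}\big).
\]
In both cases the right side of (\ref{lower}) exceeds $e^{t\kappa/3}$ for large $m$. Proposition \ref{core}(b) gives (ii) with $C_0=12C_3$. Part (i) follows, because $q$ is then arbitrary.

For (iii), take $L'=L'(\xi,\epsilon/5)$ and $M=K^{L'+2}$. Then the right side of (\ref{lower}) exceeds $K^{L'}$ for each of the two choices $K=e^{2\kappa}$ and $K=e^{\kappa/(2L'+4)}$. By Proposition \ref{core}(a), $\PP(\cD(K,M))\le2\epsilon/5+o(1)$ in both cases. The first choice bounds $\lambda_n$ from above, and the second bounds $\lambda_1$ from below. This proves (iii) with $C=2L'+4$.
\end{proof}

\section{The size of the integer solutions for a large excess of variables}

When $n/\log m\to\infty$, the last coordinate of a short solution has only $e^{o(m)}$ possible values. We can then fix that coordinate by the pigeonhole principle, and the size of the support of $\xi$ no longer matters.

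\begin{theorem}\label{large}
Assume {\rm (H)}. If $n/\log m\to\infty$ and $n=o(m)$, then {\rm (\ref{main})} holds.
\end{theorem}

\begin{proof}
Fix $0<t<1$. Under our assumptions, $n\log m$ and $\kappa\log m$ are $o(\Delta)$, and $\log m=o(\kappa)$.

{\em The first minimum.} Let $K=e^{(1-t)\kappa}$. The first column of $X$ generates a subgroup of index $g$ in the group $\Gamma$ of (\ref{group}). So by Lemma \ref{facts}, w.h.p.\ $B$ is invertible, its entries are bounded by $m^2$, and $\Gamma$ has an element of order at least $e^{(1-t/2)\Delta}$. Fix such a $B$, and fix the first $n-1$ columns of $X$. Let $P_K\subset\Gamma$ be the set of their integer combinations with coefficients at most $K$ in absolute value.

By Lemma \ref{facts}(c), it suffices to prove the following for each fixed $\epsilon>0$ and all large $m$: with probability less than $\epsilon$, the last column $x$ satisfies $wx\in P_K$ for some integer $1\le w\le K$. Suppose otherwise. Then for a single $w$,
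\begin{equation}\label{popular}
\PP(wx\in P_K)\ge\epsilon/K .
\end{equation}

We use a maximal dissociated set, as in Tao and Vu \cite{TV}. Let $z$ and $z+d$, $d\ge1$, be two values of $\xi$, each of probability at least $\beta>0$. Choose a maximal index set $J$ such that no nontrivial combination of the elements $dwe_j$, $j\in J$, with coefficients $0,\pm1$ lies in $P_{2K}$.

Each entry $x_j$ may be generated by making, with probability $2\beta$, a fair choice between $z$ and $z+d$. Condition on the set $J'\subset J$ where this happens, and on all entries outside $J'$. At most one of the $2^{|J'|}$ choices gives $wx\in P_K$. So the left side of (\ref{popular}) is at most $\E2^{-|J'|}=(1-\beta)^{|J|}$, and $|J|=O(\kappa)$.

By maximality, every $dwe_i$ is an element of $P_{2K}$ plus a combination of the $dwe_j$, $j\in J$, with coefficients $0,\pm1$. Every class of $\Gamma$ has a representative in $B[0,1)^m$, whose $\ell^1$ norm is at most $m^4$. Therefore
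\[
|dw\Gamma|\le(5m^4K)^n(3m^4)^{|J|}=e^{(1-t+o(1))\Delta}.
\]
But $|dw\Gamma|\ge e^{(1-t/2)\Delta}/(dK)=e^{(1-t/2-o(1))\Delta}$. This contradiction shows that w.h.p.\ $\lambda_1>e^{(1-t)\kappa}$.

{\em The last minimum.} With $C_1$ as in Lemma \ref{reach}, put $\ell=\lfloor tn/4\rfloor$, $n'=n-\ell$, $\alpha=t/(2C_1)$, and
\[
W=e^{\alpha\kappa},\qquad K'=e^{(1-\alpha t/100)\Delta/n'},\qquad K=m^5K' .
\]
On $\Omega$, a relation in $\Gamma$ among the columns of $X$, with coefficients bounded by $K'$, lifts to a relation in $\Z^m$ among the columns of $A$, with coefficients bounded by $K$. By the first part of the proof, applied with $n'$ in place of $n$, w.h.p.\ no nontrivial relation of this kind involves only $B$ and the first $n'$ columns of $X$.

List all columns of $A$, and let $N$ be the number of new ones among the last $\ell$. Combine the first $n'$ columns of $X$ with integer coefficients in $[0,K']$, and these $N$ columns with integer coefficients in $[0,W]$. By the preceding paragraph, w.h.p.\ all these combinations are distinct in $\Gamma$. Hence $(K')^{n'}W^N\le|\det B|$, and w.h.p.\ $N\le tn/50\le\ell/10$.

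Apply Lemma \ref{reach} to the vector $\chi$ of Lemma \ref{dual}(a), with $\eta=nK/(W\lambda_n)$. We obtain w.h.p.
\[
\frac1{2m^3\eta}\le h_\eta(\chi)\le(mW)^{C_1}.
\]
Since $n/n'\le1+t/3$, this gives $\log\lambda_n\le\Delta/n'+C_1\alpha\kappa+O(\log m)<(1+t)\kappa$.
\end{proof}

Treating separately the subsequences on which $n\le m^{1/4}$ and $n>m^{1/4}$, we obtain the following.

\begin{corollary}
All three assertions of Theorem \ref{small} hold for $1\le n=o(m)$.
\end{corollary}

\begin{remark}
We have not proved (\ref{main}) for laws of finite support with $2\le n=O(\log m)$. There we have only (ii) and (iii). Nor do our estimates decide, in any range with $n\ge2$, whether the rescaled lattice $\Lambda$ is distributed like a Haar random lattice.
\end{remark}

\section{Rational approximation of $B^{-1}X$: an arithmetic counterpart of Girko's result}

For Gaussian coefficients, each component of the solution of $Bz=b$ has the Cauchy distribution. This is a result of Girko \cite{G}. Feinberg \cite{F} found the joint law for all spherically symmetric ensembles: the density of $Z=B^{-1}X$ is proportional to $\det(1+ZZ^T)^{-(m+n)/2}$.

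Let $Z_r$ be the block formed by the first $r$ rows of $Z$. In those ensembles $Z_r$ has a density. The Borel--Cantelli lemma then shows that almost surely, for each $\epsilon>0$,
\begin{equation}\label{khintchine}
|u|^n\,\|Z_ru\|^r\ge|u|^{-\epsilon}
\end{equation}
for all but finitely many $u\in\Z^n$. By Dirichlet's theorem, the exponent $n$ cannot be lowered. In an integer ensemble, $\|Z_ru\|$ vanishes for some $u\ne0$ of length at most $e^{(1+o(1))\kappa}$, so (\ref{khintchine}) must fail at that size. We show that on the logarithmic scale it does not fail earlier.

\begin{theorem}\label{dioph}
Assume {\rm (H)}, and suppose that $\xi$ takes infinitely many values. Fix $r,n\ge1$ and $0<t<1$. Then w.h.p.
\begin{equation}\label{extremal}
|u|^n\,\|Z_ru\|^r\ge e^{-t\Delta}\qquad\text{for all }u\in\Z^n\text{ with }0<|u|\le e^{(1-t)\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $u$ violates (\ref{extremal}), and write $|u|=e^{a\kappa}$. Choose a multiple $\sigma$ of $t/3$ in $[a+t/3,\,a+2t/3]$, so that $t/3\le\sigma\le1-t/3$. Put
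\[
U=e^{\sigma\Delta/n},\qquad V=e^{\sigma\Delta/r},\qquad\gamma=e^{-t\Delta/(3n+3r)} .
\]
Then
\begin{equation}\label{good}
|u|\le\gamma U,\qquad\|Z_ru\|\le\gamma/V .
\end{equation}
There are boundedly many choices of $\sigma$, and the $n$ columns of $X$ are exchangeable. So we may fix $\sigma$, and it suffices to show that $\PP(\cE)\to0$, where $\cE$ is the part of $\Omega$ on which (\ref{good}) has a solution with $w:=u_n>0$.

Let $A\in\cE$, and fix such a $u$. Since $V^r=U^n$ and $U>1$, Minkowski's theorem on linear forms gives a nonzero $y\in\Z^r$ with $|y|_\infty\le V$ and $\|Z_r^Ty\|\le1/U$. Define $\chi$ by $B^T\chi=(y,0)$. Then $B^T\chi$ is integral and $X^T\chi=Z_r^Ty$. If $A'\in\cE$ agrees with $A$ outside the last column, then
\[
w'\chi\cdot(x-x')=\chi\cdot(X-X')u'=u'\cdot Z_r^Ty-y\cdot Z'_ru' .
\]
Hence (\ref{biorth}) holds with $\eta=(n+r)\gamma$. Proposition \ref{core}(b), with $K=U$ and arbitrarily large $q$, shows that
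\[
\PP\big(\cE,\ h_\eta(w\chi)>\eta^{-1/2}\big)\longrightarrow0 .
\]

On the rest of $\cE$, we have $cw\chi=k+f$ with $1\le c\le\eta^{-1/2}$, $k\in\Z^m$ and $|f|_\infty\le\eta^{1/2}$. The vector $B^Tf$ is integral and has maximum norm at most $m^3\eta^{1/2}<1$. Thus $f=0$. It follows that $cw\,Z_r^Ty$ is integral. Since $\|Z_r^Ty\|\le1/U$ and $cw<U$, the vector $Z_r^Ty$ is itself integral.

So $A^T\chi$ is integral, and Cramer's rule gives $g\chi\in\Z^m$. This nonzero integer vector is orthogonal to the last $m-r$ columns of $B$. Its length is at most $gm\sqrt r\,V$, which w.h.p.\ is less than $e^{(1-t/4)\Delta/r}$. By Theorem \ref{small}(i), applied to the $(m-r)\times m$ transpose of those columns, such a vector exists with probability $o(1)$.
\end{proof}

For a single component of the solution, the theorem becomes a statement about continued fractions.

\begin{corollary}
Let $B$ and $b$ have independent entries with a fixed law of infinite support satisfying {\rm (H)}, and let $Bz=b$. Write $z_1=[a_0;a_1,\dots,a_J]$, and let $N$ be its denominator in lowest terms. Then, in probability,
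\[
\frac{\log N}{\Delta}\longrightarrow1,\qquad\max_{1\le j\le J}\frac{\log a_j}{\log N}\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{dioph} with $r=n=1$. Since $\|Nz_1\|=0$ and $N$ divides $\det B$, w.h.p.\ $e^{(1-t)\Delta}<N\le e^{(1+t)\Delta}$. Let $q_j$ be the denominators of the convergents. If $q_j\le e^{(1-t)\Delta}$, then
\[
a_{j+1}\le\frac1{q_j\|q_jz_1\|}\le e^{t\Delta}.
\]
Otherwise $a_{j+1}\le N/q_j\le e^{2t\Delta}$. As $t$ is arbitrary, the corollary follows.
\end{proof}

\end{document}
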